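\documentclass[11pt,oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsthm,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\hopf}{\mathscr{H}}
\newcommand{\Haus}{\mathrm{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gvsig}{\mathbf{GVSig}}
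\newcommand{\geovsig}{\mathbf{gVSig}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title[Universality of the generalized Volterra signature]{Universality of the Generalized Volterra Signature for Rough Signals and Singular Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we strengthen the universal approximation theorems for the generalized and the geometric Volterra signature of [Ali, Feng \& Tindel, arXiv:2611.31967, 2026]. Those theorems require a positive $C^1$ terminal kernel, allow one lift per path, and assume that the signature exists and is continuous. For $\alpha$-H\"older signals and kernels with a singularity of any order $\gamma<\alpha$, we construct the signature as a locally Lipschitz function of $\lfloor(1-\gamma)/(\alpha-\gamma)\rfloor$ levels, and this number is optimal. Under a local nondegeneracy condition on the kernel, the terminal signature determines the entire lift, and is universal, if and only if an explicit set of times has zero $\alpha$-dimensional Hausdorff measure. For a convolution kernel $\kappa(t-s)$ evaluated at the terminal time, universality holds if and only if $\kappa$ does not vanish identically near the origin.
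\end{abstract}

\maketitle

\section{Introduction}
Systems with memory are often described by a Volterra equation
\begin{equation}\label{eq:volterra}
\bY_t=y+\sum_{i=0}^d\int_0^t k(t,r)\,V_i(\bY_r)\,d\bX^i_r,\qquad \bX^0_r=r.
\end{equation}
The kernel may blow up on the diagonal, as in rough volatility. It may also oscillate, or forget the past after a finite time. The signal $\bX$ is typically irregular. To learn such a system from data, one would like features of $\bX$ that are \emph{universal}: their linear combinations should approximate every continuous functional uniformly on compact sets.

The natural candidates are the iterated integrals generated by \eqref{eq:volterra}. Harang and Tindel \cite{HT} adapted Lyons' rough paths \cite{Lyons} to singular kernels. Tree-indexed versions are due to Harang, Tindel and Wang \cite{HTW2} and to Bruned and Katsetsiadis \cite{BK}. Hager, Harang, Pelizzari and Tindel \cite{HHPT} studied the word-indexed Volterra signature of Lipschitz paths and proved linear universality for exponential kernels. A larger family of integrals, which is closed under products, appears in the expansions of Feng and Zhang \cite{FZ}. Two recent papers on this family are the closest to ours.

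Ali, Feng and Tindel \cite{AFT} organize it into the generalized Volterra signature $\gvsig$ and the geometric Volterra signature $\geovsig$. They prove that both are universal for time-extended H\"older paths \cite[Theorems 5.2 and 5.4]{AFT}, under three restrictions. First, the existence of a lift, of its extension to all levels, and the continuity of that extension are assumed. Second, a single lift is prescribed for each path, since their injectivity lemma recovers only the path. Third, $k(\tau,\cdot)$ must be positive and $C^1$ on $[0,T]$, where $\tau\ge T$ is the upper parameter. At $\tau=T$ this excludes the fractional kernel.

Cuchiero, Hager, Pachschw\"oll and Pelizzari \cite{CHPP} allow singular matrix-valued kernels. They obtain universality on compact sets for Lipschitz drivers, after adding a time coordinate that is not weighted by the kernel \cite[Corollary 2.19]{CHPP}. For a fixed semimartingale they obtain almost sure approximation \cite[Corollary 2.31]{CHPP}. They leave open a locally uniform theorem on a space of rough lifts, and identify continuity and point separation on such a space as the missing steps.

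We prove both steps for scalar kernels satisfying \eqref{eq:kernel} below, with time weighted by the same kernel as in \cite{AFT}. The results are the following.
\begin{itemize}
\item \emph{Extension and continuity.} For $0\le\gamma<\alpha\le1$ we define a metric space of lifts with $p=\lfloor(1-\gamma)/(\alpha-\gamma)\rfloor$ levels. Each lift extends uniquely to all levels, and its signature is a locally Lipschitz function of it (Theorem~\ref{thm:ext} and Proposition~\ref{prop:sig}). The number $p$ cannot be lowered.
\item \emph{Existence of lifts.} Apart from resonant exponents, all $\alpha$-H\"older paths can be lifted by a continuous map. Brownian motion has an explicit lift whenever $\gamma<\alpha<1/2$ (Section~\ref{sec:exist}).
\item \emph{Injectivity and universal approximation.} We attach to $k$ a set $Z$ of times that no chain of kernel factors connects to $\tau$. Universality always requires $\Haus^\alpha(Z)=0$, where $\Haus^\alpha$ is Hausdorff measure. If $k$ has no \emph{fold}, a local reflection symmetry, this condition is also sufficient. The terminal signature then determines every level of the lift (Theorems~\ref{thm:inj} and~\ref{thm:uat}).
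\item \emph{Classes of kernels.} The criterion applies to every kernel that is singular along the whole diagonal, and to every kernel with $k(\tau,\cdot)>0$. For $k(t,s)=\kappa(t-s)$ and $\tau=T$, universality holds exactly when $\kappa$ does not vanish identically near $0$ (Section~\ref{sec:special}).
\end{itemize}

Several ideas are borrowed. We view iterated integrals as distributions and build them by factorization off the diagonal followed by extension across it. This is the scheme of Epstein and Glaser \cite{EG}; see also \cite{BF}. Lemma~\ref{lem:rem} adapts an argument of Harvey and Polking \cite{HP}, and Theorem~\ref{thm:LV} is an analogue of the Lyons--Victoir theorem \cite{LV}. The use of time letters to produce polynomials in $\int_0^\cdot k(\tau,r)\,dr$ comes from \cite[Lemma 5.1]{AFT}.

\section{Preliminaries}
We fix the class of kernels, recall the forests of \cite{AFT}, and prove two lemmas on distributions.

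\subsection{Notation and kernels}
Fix $T>0$, $d\ge1$ and $0\le\gamma<\alpha\le1$, and put
\[
O=(0,T),\qquad \rho=\alpha-\gamma,\qquad p=\lfloor(1-\gamma)/\rho\rfloor .
\]
Let $C_0^\alpha$ be the Banach space of $\alpha$-H\"older paths $[0,T]\to\RR^d$ started at $0$. We always set $\bX^0_r=r$. Fix $\theta\in C_c^\infty(-1,1)$ with $0\le\theta\le1$ and $\theta=1$ on $[-\frac12,\frac12]$.

Throughout the paper, $k$, $\partial_tk$, $\partial_sk$ and $\partial_t\partial_sk$ are continuous on $\{0<s<t\}$ and satisfy, for $t$ in bounded sets,
\begin{equation}\label{eq:kernel}
|\partial_t^i\partial_s^jk(t,s)|\lesssim(t-s)^{-\gamma-i-j}\quad(i,j\in\{0,1\}),\qquad
|(\partial_t+\partial_s)k(t,s)|\lesssim(t-s)^{-\gamma}.
\end{equation}
For $k(t,s)=\kappa(t-s)$ this means that $\kappa\in C^2(0,\infty)$ and $|\kappa^{(j)}(x)|\lesssim x^{-\gamma-j}$ near $0$ for $j\le2$.

\subsection{Compatible Volterra forests}
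We describe the compatible Volterra forests of \cite{AFT} with named vertices.

\begin{defn}[Forest]
A \emph{forest} $\sigma$ consists of a finite set $V$ together with
\begin{enumerate}
\item a letter $i_v\in\{0,\dots,d\}$ for each $v\in V$;
\item a partial order $\prec$ for which every set $\{v':v'\succeq v\}$ is a chain;
\item a partially defined map $v\mapsto v^+$ with $v\prec v^+$.
\end{enumerate}
A vertex $v$ is \emph{bound} if $v^+$ is defined and \emph{free} otherwise. The forest is a \emph{ladder} if $\prec$ is total.
\end{defn}

The order is the differential forest. The vertex $v^+$ is the parent of $v$ in the kernel tree, and the free vertices are the children of the dummy root. Up to renaming of vertices, forests span the space $\hopf_\nu$ of \cite{AFT} and ladders span $\cL_\nu$. For a path of bounded variation, the definition in \cite{AFT} reads
\begin{equation}\label{eq:smooth}
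\ip{\gvsig(\bX)^\tau_{st},\sigma}=\int_{(s,t)^V}G_\sigma(r)\prod_{v\text{ free}}k(\tau,r_v)\prod_{v\in V}d\bX^{i_v}_{r_v},
\end{equation}
where
\[
G_\sigma(r)=\one\{r_v<r_{v'}\text{ whenever }v\prec v'\}\prod_{v\text{ bound}}k(r_{v^+},r_v).
\]

We write $\sigma\sigma'$ for disjoint union. The set $\mathrm{Lad}(\sigma)$ consists of the ladders obtained by extending $\prec$ to a total order. The restriction $\sigma|A$ to $A\subset V$ carries the induced order, and a vertex becomes free if its parent is not in $A$. We call $A$ a \emph{lower set} if $v\prec v'\in A$ implies $v\in A$. Its complement is then an \emph{upper set}.

Put $\alpha_v=1$ if $i_v=0$ and $\alpha_v=\alpha$ otherwise. The exponents $\beta(\sigma)=(\beta_v)_{v\in V}$ and the weight of $\sigma$ are
\[
\beta_v=\alpha_v-\gamma\one\{v\text{ bound}\}\ge\rho,\qquad w(\sigma)=\sum_v\beta_v .
\]
Let $\cF_p$ be the class of forests with at most $p$ vertices and no letter $0$. A forest with $n\ge1$ vertices has at most $n-1$ bound ones. So its weight is at least $n\rho+\gamma$, and at least $1+(n-1)\rho$ if the letter $0$ occurs. Hence
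\begin{equation}\label{eq:super}
w(\sigma)>1\quad\text{if }\sigma\notin\cF_p\text{ has at least two vertices.}
\end{equation}

\subsection{Distributions on boxes}
A \emph{box} is a product $Q=\prod_{v\in V}I_v$ of open subintervals of $O$. For $S\subset V$ and $\beta\in(0,\infty)^V$ write $\partial_S=\prod_{v\in S}\partial_{r_v}$ and
\[
|Q|^\beta=\prod_v|I_v|^{\beta_v},\qquad
\|\varphi\|_Q=\max_{S\subset V}\Big(\prod_{v\in S}|I_v|\Big)\sup_Q|\partial_S\varphi| .
\]
This norm decreases when $Q$ shrinks, and $\|\varphi\varphi'\|_Q\lesssim\|\varphi\|_Q\|\varphi'\|_Q$. For a distribution $R$ on $O^V$, let $\|R\|_\beta$ be the least constant such that
\[
|R[\varphi]|\le\|R\|_\beta\,|Q|^\beta\,\|\varphi\|_Q\qquad\text{for all boxes $Q$ and all }\varphi\in C_c^\infty(Q).
\]
If it is finite, then by mollification $R$ extends, with the same bound, to compactly supported $\varphi$ with all $\partial_S\varphi$ continuous. We use this extension freely. Applying one factor after the other gives
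\begin{equation}\label{eq:tensor}
\|R\otimes R'\|_{(\beta,\beta')}\le\|R\|_\beta\|R'\|_{\beta'} .
\end{equation}
The \emph{diagonal} of $O^V$ is $D=\{(x,\dots,x):x\in O\}$.

\begin{lem}[Removable sets]\label{lem:rem}
Let $w>0$ and let $Z$ be closed in $O$ with $\Haus^w(Z)=0$. Let $R$ be a distribution on $O^V$ supported in $D\cap Z^V$. If $|R[\varphi]|\lesssim|I|^w\|\varphi\|_{I^V}$ for all open intervals $I\subset O$ and all $\varphi\in C_c^\infty(I^V)$, then $R=0$. When $w>1$ one may take $Z=O$.
\end{lem}

\begin{proof}
Fix $\varphi\in C_c^\infty(O^V)$ and $\eps>0$. The set of $x\in Z$ with $(x,\dots,x)\in\supp\varphi$ is compact. Cover it by distinct closed dyadic intervals $J_1,\dots,J_N$ of nonincreasing lengths, with centres $x_i$, such that $\sum|J_i|^w<\eps$. Set
\[
\Theta_i(r)=\prod_v\theta\Big(\frac{r_v-x_i}{2|J_i|}\Big),\qquad \Psi_i=\Theta_i\prod_{j<i}(1-\Theta_j).
\]
Then $\sum\Psi_i=1$ near $\supp R\cap\supp\varphi$. Each point lies in the supports of boundedly many $\Theta_j$ of each dyadic size, so $|\partial_S\Psi_i|\lesssim|J_i|^{-|S|}$. Therefore $|R[\varphi]|\le\sum_i|R[\varphi\Psi_i]|\lesssim\eps\|\varphi\|_{O^V}$.
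\end{proof}

We also need weights that are singular at the ends of an interval $I=(s,t)$. Put $\delta(r)=\min(r-s,t-r)$. For $\mu\ge0$, let $E^\mu(I)$ be the space of $g\in C^1(I)$ with
\[
|g|_\mu=\sup_I\,\delta^\mu\big(|g|+\delta|g'|\big)<\infty .
\]
Note that $|fg|_{\mu+\mu'}\le|f|_\mu|g|_{\mu'}$. For small $\eps$, let $\zeta_\eps(r)=1-\theta(\frac{r-s}\eps)-\theta(\frac{r-t}\eps)$ on $I$, and $\zeta_\eps=0$ elsewhere. In a product $\zeta_\eps g$, the cutoff refers to the interval on which $g$ is given.

\begin{lem}[Singular weights]\label{lem:weights}
Let $\|R\|_\beta<\infty$, $Q=\prod I_v$, $0\le\mu_v<\beta_v$ and $g_v\in E^{\mu_v}(I_v)$. Then $R_Q[g]:=\lim_{\eps\to0}R[\bigotimes_v\zeta_\eps g_v]$ exists, and
\begin{equation}\label{eq:weights}
|R_Q[g]|\lesssim\|R\|_\beta\,|Q|^{\beta-\mu}\prod_v|g_v|_{\mu_v}.
\end{equation}
Moreover, $R_Q[g]$ is additive when a side of $Q$ is cut into two intervals.
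\end{lem}

\begin{proof}
On each side $I$ take a smooth Whitney partition of unity $(\psi_j)_{j\in\ZZ}$. Thus $|\psi_j'|\lesssim2^{|j|}/|I|$, and $\psi_j$ is supported in an interval whose length and distance to $\partial I$ are comparable to $2^{-|j|}|I|$. Then
\[
\Big|R\Big[\bigotimes_v\psi_{j_v}g_v\Big]\Big|\lesssim\|R\|_\beta\prod_v\big(2^{-|j_v|}|I_v|\big)^{\beta_v-\mu_v}|g_v|_{\mu_v}.
\]
Summation gives \eqref{eq:weights} for compactly supported $g_v$. In general $|\zeta_\eps g|_\mu\lesssim|g|_\mu$, and $\zeta_\eps g\to g$ in $E^{\mu'}$ for every $\mu'>\mu$. The estimate with $\mu_v<\mu_v'<\beta_v$ shows that the limit exists, and the estimate with $\mu_v$ passes to the limit.

Now cut $I_v$ at $u$. For small $\eps$, the cutoff of $I_v$ minus the cutoffs of its two pieces is $\theta((r_v-u)/\eps)$. This term contributes $O(\eps^{\beta_v})$, by \eqref{eq:weights} with side $(u-\eps,u+\eps)$ and $\mu_v=0$.
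\end{proof}

\section{The generalized Volterra signature of a rough signal}
For an irregular path, the measure $G_\sigma\prod d\bX^{i_v}$ in \eqref{eq:smooth} must be replaced by a distribution. In this section we list the properties these distributions should have and show that finitely many of them determine the rest.

\subsection{Volterra lifts}
For a partition $V=A\sqcup B$, let
\[
\Omega_{AB}=\{r\in O^V: r_v<r_{v'}\text{ for all }v\in A,\ v'\in B\}.
\]
On this set put $k^\sigma_{AB}=\prod_{v\in A,\,v^+\in B}k(r_{v^+},r_v)$ if $A$ is a lower set, and $k^\sigma_{AB}=0$ otherwise. The sets $\Omega_{AB}$ with $A,B\neq\emptyset$ cover $O^V\setminus D$.

\begin{defn}[Volterra lift]\label{def:lift}
A \emph{lift} is a family $\Pi=(\Pi^\sigma)_{\sigma\in\cF_p}$, where $\Pi^\sigma$ is a distribution on $O^V$ and $\Pi^\emptyset=1$. The family must be invariant under renaming of vertices and satisfy:
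\begin{enumerate}[label=(L\arabic*)]
\item \textbf{Regularity.} $\|\Pi^\sigma\|_{\beta(\sigma)}<\infty$.
\item \textbf{Factorization.} $\Pi^\sigma=k^\sigma_{AB}\,(\Pi^{\sigma|A}\otimes\Pi^{\sigma|B})$ on $\Omega_{AB}$.
\item \textbf{Multiplicativity.} $\Pi^{\sigma\sigma'}=\Pi^\sigma\otimes\Pi^{\sigma'}$.
\end{enumerate}
The lift is \emph{geometric} if in addition
\begin{enumerate}[label=(L\arabic*),start=4]
\item $\Pi^\sigma=\sum_{\sigma'\in\mathrm{Lad}(\sigma)}\Pi^{\sigma'}$.
\end{enumerate}
We write $\sR$ for the set of lifts and $\sR^g$ for the geometric ones. Both carry the metric $\max_{\sigma\in\cF_p}\|\Pi^\sigma-\tilde\Pi^\sigma\|_{\beta(\sigma)}$.
\end{defn}

Let $\bullet_i$ be the single vertex with letter $i$. The \emph{underlying path} of $\Pi$ is $\bX^i_t=\Pi^{\bullet_i}_{(0,t)}[1]$. It belongs to $C_0^\alpha$ by Lemma~\ref{lem:weights}.

\subsection{The extension theorem}
Let $|V|=n\ge2$, fix $v_0\in V$, and put $N(r)=\max_v|r_v-r_{v_0}|$. For $\lambda\in2^\ZZ$ define
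\[
\omega_\lambda(r)=\prod_v\theta\Big(\frac{r_v-r_{v_0}}\lambda\Big)-\prod_v\theta\Big(\frac{2(r_v-r_{v_0})}\lambda\Big).
\]
This function is supported in $\{\lambda/4\le N\le\lambda\}$, and $\sum_\lambda\omega_\lambda=1$ off $D$.

\begin{lem}[Off the diagonal]\label{lem:off}
Let $\sigma$ have $n\ge2$ vertices, exponents $\beta$ and weight $w$. Suppose that $\Pi$ is given on the proper restrictions of $\sigma$ and satisfies \textup{(L1)--(L3)} there.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The right-hand sides of \textup{(L2)} define a distribution $\Pi_\circ^\sigma$ on $O^V\setminus D$. These distributions satisfy \textup{(L3)} off $D$. They satisfy \textup{(L4)} if the lower levels do.
\item Let $\varphi\in C_c^\infty(Q)$ with $\|\varphi\|_Q\le1$, and let $l$ be the length of the shortest side of $Q$. Then
\begin{equation}\label{eq:off}
|\Pi_\circ^\sigma[\varphi\omega_\lambda]|\lesssim Ml\lambda^{w-1}\quad(\lambda\le l),\qquad
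\sum_{\lambda>l}|\Pi_\circ^\sigma[\varphi\omega_\lambda]|\lesssim M|Q|^\beta,
\end{equation}
where $M$ is the largest of the norms $\|\Pi^{\sigma|A}\otimes\Pi^{\sigma|B}\|_{(\beta(\sigma|A),\beta(\sigma|B))}$ with $A,B\ne\emptyset$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Two sets $\Omega_{AB}$ and $\Omega_{A'B'}$ meet only if $A$ and $A'$ are nested, say $A\subset A'$. On the intersection, apply (L2) to $\sigma|B$ and to $\sigma|A'$. If $A$ or $A'$ is not a lower set, both candidates vanish. Otherwise both equal the tensor product over the blocks $A$, $A'\setminus A$, $B'$, multiplied by the kernels of all edges between different blocks. So the candidates glue.

If $\sigma$ is a disjoint union, then $k^\sigma_{AB}$, $\Pi^{\sigma|A}$ and $\Pi^{\sigma|B}$ each factor accordingly, and (L2) for the two factors gives (L3) on $\Omega_{AB}$. A ladder in $\mathrm{Lad}(\sigma)$ contributes on $\Omega_{AB}$ only if it places $A$ before $B$. Such ladders exist only if $A$ is a lower set, and they then correspond to $\mathrm{Lad}(\sigma|A)\times\mathrm{Lad}(\sigma|B)$. This gives (L4).

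(ii) Take a smooth partition of unity on $\RR^V$ subordinate to a grid of overlapping cubes $Q'$ of side $\lambda/(16n)$. On $\supp\omega_\lambda$ all coordinates are within $2\lambda$ of each other. Hence $O(1+l/\lambda)$ cubes meet $Q\cap\supp\omega_\lambda$.

At a point of this set, two consecutive ordered coordinates differ by at least $\lambda/(4n)$. So for each of these cubes there is a partition with $r_{v'}-r_v\ge\lambda/(8n)$ on $Q'$ for all $v\in A$, $v'\in B$. By \eqref{eq:kernel}, $\|k^\sigma_{AB}\|_{Q\cap Q'}\lesssim\lambda^{-\gamma e}$, where $e$ is the number of edges $(v,v^+)$ from $A$ to $B$. For each such edge, $v$ has exponent $\beta_v+\gamma$ in $\sigma|A$. The sides of $Q\cap Q'$ are at most $\min(|I_v|,\lambda)$, so the extra exponents absorb $\lambda^{-\gamma e}$. We obtain
\[
|\Pi_\circ^\sigma[\varphi\omega_\lambda]|\lesssim M\Big(1+\frac l\lambda\Big)\prod_v\min(|I_v|,\lambda)^{\beta_v}.
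\]
This gives the first bound. Let $L$ be the length of the longest side. For $l<\lambda\le L$ the right-hand side is at most $2M(\lambda/L)^\rho|Q|^\beta$, which is summable. Finally, $N$ oscillates by at most $2L$ on $Q$. So boundedly many $\lambda>L$ contribute, each at most $2M|Q|^\beta$.
\end{proof}

\begin{thm}[Extension]\label{thm:ext}
Every $\Pi\in\sR$ has a unique extension to all forests that is invariant under renaming, satisfies \textup{(L1)--(L3)}, and has $\Pi^{\bullet_0}=dr$. If $\Pi$ is geometric, the extension satisfies \textup{(L4)}. For each $\sigma$, the map $\Pi\mapsto\Pi^\sigma$ is Lipschitz on bounded subsets of $\sR$ for the norm $\|\cdot\|_{\beta(\sigma)}$.
\end{thm}

\begin{proof}
We use induction on the number of vertices. Single vertices are given. Let $\sigma\notin\cF_p$ have at least two vertices, so that $w=w(\sigma)>1$ by \eqref{eq:super}. Define
\begin{equation}\label{eq:series}
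\Pi^\sigma[\varphi]=\sum_{\lambda\in2^\ZZ}\Pi_\circ^\sigma[\varphi\omega_\lambda].
\end{equation}
Since $\sum_{\lambda\le l}l\lambda^{w-1}\lesssim l^w\le|Q|^\beta$, the bounds \eqref{eq:off} show that the series converges and satisfies (L1). Property (L2) holds by construction.

Two extensions of $\Pi_\circ^\sigma$ with finite $\beta(\sigma)$-norm differ by a distribution supported in $D$. They therefore coincide, by Lemma~\ref{lem:rem}. This proves uniqueness and invariance under renaming. It also proves (L3) and (L4), because the two sides of each identity have finite $\beta(\sigma)$-norm and agree off $D$.

The series \eqref{eq:series} and the estimates leading to \eqref{eq:off} are linear in the tensors $\Pi^{\sigma|A}\otimes\Pi^{\sigma|B}$. Applying them to the differences of these tensors for two lifts, and using \eqref{eq:tensor}, gives the Lipschitz bound.
\end{proof}

From now on a lift is identified with its extension.

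\subsection{The signature}
Let $0\le s<t\le T$ and $\tau\ge t$. On $(s,t)$ we have $\delta(r)\le\tau-r$, so \eqref{eq:kernel} gives
\begin{equation}\label{eq:top}
|k(\tau,\cdot)|_\gamma\lesssim1\wedge\Big(\frac{t-s}{\tau-t}\Big)^\gamma .
\end{equation}
Hence Lemma~\ref{lem:weights} applies in the next definition, with $\mu_v=\gamma$ at free vertices and $\mu_v=0$ at bound vertices.

\begin{defn}[Signature of a lift]
Let $g^\tau_v=k(\tau,\cdot)$ if $v$ is free and $g^\tau_v=1$ if $v$ is bound. We set
\[
\ip{\gvsig(\Pi)^\tau_{st},\sigma}=\Pi^\sigma_{(s,t)^V}[g^\tau].
\]
For $\Pi\in\sR^g$, the restriction of this functional to $\cL_\nu$ is denoted by $\geovsig(\Pi)^\tau_{st}$.
\end{defn}

This object has the properties required of a Volterra signature in \cite[Sections 3 and 4]{AFT}.

\begin{prop}\label{prop:sig}
Each coordinate of $\gvsig(\Pi)^\tau_{st}$ is Lipschitz on bounded subsets of $\sR$. Moreover:
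\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sigma$ has $n\ge1$ vertices, then
\[
|\ip{\gvsig(\Pi)^\tau_{st},\sigma}|\lesssim(\tau-t)^{-\gamma}(t-s)^{n\rho+\gamma}\wedge(t-s)^{n\rho}.
\]
\item The functional $\gvsig(\Pi)^\tau_{st}$ is multiplicative on $\hopf_\nu$. If $\Pi$ is geometric, it is determined by $\geovsig(\Pi)^\tau_{st}$, which satisfies the Volterra shuffle identity.
\item For $s<u<t$, Chen's identity holds:
\[
\ip{\gvsig(\Pi)^\tau_{st},\sigma}=\sum_{\substack{V=A\sqcup B\\A\text{ lower}}}\big(k^\sigma_{AB}\,(\Pi^{\sigma|A}\otimes\Pi^{\sigma|B})\big)_{(s,u)^A\times(u,t)^B}[g^\tau].
\]
\end{enumerate}
\end{prop}

\begin{proof}
Continuity and (i) follow from Theorem~\ref{thm:ext}, \eqref{eq:weights} and \eqref{eq:top}, since at least one vertex is free. Part (ii) follows from (L3) and (L4), because the Volterra shuffle product of two ladders $\sigma,\sigma'$ is the sum of the elements of $\mathrm{Lad}(\sigma\sigma')$. For (iii), cut every side at $u$ using Lemma~\ref{lem:weights}, and apply (L2) on each resulting box.
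\end{proof}

\section{Existence of geometric Volterra lifts}\label{sec:exist}
We now construct lifts for several classes of signals. The first result shows that our signature extends \eqref{eq:smooth}.

\begin{prop}[Canonical lift]\label{prop:BV}
Suppose that the variation of $\bX\in C_0^\alpha$ over every interval $I$ is at most $C|I|^\alpha$. Then $\Pi^\sigma=G_\sigma\prod_vd\bX^{i_v}_{r_v}$ is a geometric lift, and its signature is given by \eqref{eq:smooth}.
\end{prop}

\begin{proof}
Splitting into dyadic shells around $x$ gives $\int_I|x-r|^{-\gamma}|d\bX^{i_v}_r|\lesssim|I|^{\alpha_v-\gamma}$, uniformly in $x$. Integrate each variable before that of its parent. This bounds the total variation of $\Pi^\sigma$ on $Q$ by a multiple of $|Q|^{\beta(\sigma)}$, and shows that \eqref{eq:smooth} converges absolutely. Properties (L2)--(L4) hold for the functions $G_\sigma$ wherever the coordinates are distinct, and $d\bX$ has no atoms. This holds for every forest, so the family is the extension of Theorem~\ref{thm:ext}. Dominated convergence gives \eqref{eq:smooth}.
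\end{proof}

Call $\alpha$ \emph{nonresonant} if no forest in $\cF_p$ with at least two vertices has weight $1$. For fixed $\gamma$ only countably many $\alpha$ are resonant, so resonance is avoided by lowering $\alpha$ slightly.

We use the following result of Naslund \cite[Lemma 11]{Naslund}. Let $F$ be a function of $n\ge2$ variables in a finite set, which vanishes unless all the variables are equal. Suppose that $F$ is a sum of $m$ terms, each a product of two functions of complementary nonempty sets of variables. Then $F$ is nonzero at no more than $m$ points.

\begin{thm}[Lifting H\"older paths]\label{thm:LV}
If $\alpha$ is nonresonant, there is a continuous map $\bX\mapsto\Pi(\bX)$ from $C_0^\alpha$ to $\sR^g$ such that $\Pi(\bX)$ has underlying path $\bX$.
\end{thm}

\begin{proof}
Set $\Pi^{\bullet_i}[\varphi]=-\int\varphi'\bX^i\,dr$. Subtracting from $\bX^i$ its value at a point of $\supp\varphi$ gives (L1). Suppose that the levels below $n$ have been constructed, where $2\le n\le p$, and fix $V$ with $|V|=n$.

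\emph{Step 1: each $\Pi_\circ^\sigma$ has an extension $\Lambda^\sigma$ of finite norm.} If $w=w(\sigma)>1$, use \eqref{eq:series}. Let $w<1$. Choose $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\ZZ}\psi(\cdot-j)=1$. The function $\omega_{\lambda j}=\omega_\lambda\,\psi(r_{v_0}/\lambda-j)$ is supported in $J_{\lambda j}^V$, where $J_{\lambda j}=((j-2)\lambda,(j+2)\lambda)$. Let $m_{\lambda j}(\varphi)$ be the mean of $\varphi(x,\dots,x)$ over $J_{\lambda j}$, and define
\[
\Lambda^\sigma[\varphi]=\sum_\lambda\Big(\Pi_\circ^\sigma[\varphi\omega_\lambda]-\sum_{j:\,J_{\lambda j}\subset O}m_{\lambda j}(\varphi)\,\Pi_\circ^\sigma[\omega_{\lambda j}]\Big).
\]
The subtracted terms vanish when $\varphi$ is supported off $D$. Let $\varphi$, $Q$ and $l$ be as in Lemma~\ref{lem:off}.

For $\lambda\le l$, there are $O(l/\lambda)$ indices $j$ for which $J_{\lambda j}^V$ meets $Q$. Apply \eqref{eq:off} on each cube $(J_{\lambda j}\cap O)^V$. If $J_{\lambda j}\subset O$, then $\|\varphi-m_{\lambda j}(\varphi)\|_{J_{\lambda j}^V}\lesssim\lambda/l$, so $j$ contributes $O(\lambda^{w+1}/l)$. The boundedly many other indices contribute $O(\lambda^w)$. The sum over $\lambda\le l$ is therefore $O(l^w)$.

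For $\lambda>l$, the first terms are summed by \eqref{eq:off}. Also $|\Pi_\circ^\sigma[\omega_{\lambda j}]|\lesssim\lambda^w$ and $\sum_j|m_{\lambda j}(\varphi)|\lesssim l/\lambda$. Since $w<1$, the subtracted terms sum to $O(l^w)$. Hence $\|\Lambda^\sigma\|_{\beta(\sigma)}<\infty$.

\emph{Step 2: the algebraic identities.} Fix the letters and the map $v\mapsto v^+$ on $V$, and hence $\beta$. Let $\mathbb L$ be the vector space with basis the ladders having these data. For a forest $\sigma$ with these data, let $[\sigma]\in\mathbb L$ be the sum of the elements of $\mathrm{Lad}(\sigma)$. Let $\mathbb L_0$ be the span of the $[\sigma\sigma']$ with $\sigma,\sigma'$ nonempty. We claim that $[\sigma\sigma']\mapsto\Pi^\sigma\otimes\Pi^{\sigma'}$ extends linearly to $\mathbb L_0$.

Suppose that $\sum_{i=1}^mc_i[\sigma_i\sigma_i']=0$. By Lemma~\ref{lem:off}(i), $R=\sum_ic_i\Pi^{\sigma_i}\otimes\Pi^{\sigma_i'}$ is supported in $D$. If $R\ne0$, its support is infinite by Lemma~\ref{lem:rem}. We can then find disjoint open intervals $J_0,\dots,J_m$ and functions $\phi_{v,j}\in C_c^\infty(J_j)$ with $R[\bigotimes_v\phi_{v,j}]\ne0$ for each $j$. The function $(j_v)_{v\in V}\mapsto R[\bigotimes_v\phi_{v,j_v}]$ contradicts Naslund's lemma. So $R=0$, which proves the claim.

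On a fixed complement of $\mathbb L_0$, use the linear map that sends each ladder $\sigma$ to $\Lambda^\sigma$. We obtain a linear map on $\mathbb L$, and we let $\Pi^\sigma$ be the image of $[\sigma]$. Off $D$ this map agrees with $\Pi_\circ$, so (L1)--(L4) hold at level $n$. Averaging over the permutations of $V$ preserves them and gives invariance under renaming. Every step is linear and bounded in the tensors of lower levels, so the result is continuous in $\bX$.
\end{proof}

For Brownian motion $\mathbf W$ there is an explicit lift. It is a formula of Hu--Meyer type \cite{HM} in which the divergent traces are omitted. For probabilistic constructions of Volterra rough paths, see also \cite{HTW3}.

A \emph{pairing} $M$ of $\sigma\in\cF_p$ is a set of disjoint pairs of vertices with equal letters, none of the form $\{v,v^+\}$. To form $\mathrm{Tr}_M(\varphi G_\sigma)$, identify the two variables of each pair and integrate the common values over $O$. The indicator in $G_\sigma$ is here averaged over the $2^{|M|}$ ways of breaking the ties. Let $\mathbf I$ be the multiple Wiener integral against $\prod d\mathbf W^{i_v}_{r_v}$ in the unpaired variables.

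\begin{prop}[Brownian lift]
Let $\gamma<\alpha<1/2$. Then $\Pi^\sigma[\varphi]=\sum_M\mathbf I(\mathrm{Tr}_M(\varphi G_\sigma))$ has a version that is almost surely a geometric lift of $\mathbf W$.
\end{prop}

\begin{proof}
Let $\eta=1/2-\alpha$, and let $\varphi$ be continuous, bounded by $1$ and zero outside $Q$. The squared $L^2$ norm of $\mathrm{Tr}_M(\varphi G_\sigma)$ is an integral in which each variable $x$ is shared by two vertices from two copies of $V$. A free vertex contributes the factor $\one_{I_v}(x)$. A bound vertex contributes at most $C\one_{I_v}(x)\one_{x<r_{v^+}}(r_{v^+}-x)^{-\gamma}$. Either factor has $L^2(dx)$ norm $O(|I_v|^{\beta_v+\eta})$. Split the domain according to the order of the variables, and integrate from the smallest upwards by Cauchy--Schwarz. As all moments are equivalent on a finite sum of Wiener chaoses \cite[Section 1.4]{Nualart},
\[
\|\Pi^\sigma[\varphi]\|_{L^q}\lesssim|Q|^{\beta+\eta}\qquad(2\le q<\infty).
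\]

Let $e_m$, for $m\in\{1,2,\dots\}^V$, be the products of sine functions forming the Dirichlet basis of $Q$, with supremum $1$. Put $\Xi_Q^2=\sum_m\Pi^\sigma[e_m]^2\prod_vm_v^{-2}$, so that $\|\Xi_Q\|_{L^q}\lesssim|Q|^{\beta+\eta}$. If $\varphi=\sum c_me_m\in C_c^\infty(Q)$, Parseval's identity for $\partial_V\varphi$ gives $\sum c_m^2\prod m_v^2\lesssim\|\varphi\|_Q^2$. Hence $|\Pi^\sigma[\varphi]|\lesssim\Xi_Q\|\varphi\|_Q$ almost surely.

Consider boxes whose sides have the form $(j2^{-i}T,(j+2)2^{-i}T)$. Every box lies in one of these with comparable sides. Over these boxes, $\sum_Q\mathbb E(\Xi_Q/|Q|^\beta)^q<\infty$ once $q\eta>1$. Extending from a countable dense $\mathbb Q$-vector space of test functions, we get a version satisfying (L1).

Property (L4) holds for each way of breaking ties. A pairing of $\sigma\sigma'$ consists of a pairing of each factor and a set of pairs joining the two. So (L3) is the product formula for multiple Wiener integrals \cite[Proposition 1.1.3]{Nualart}. If $\varphi$ is supported in $\Omega_{AB}$, pairs joining $A$ to $B$ contribute nothing, and $\Pi^\sigma[\varphi]=\Pi^{(\sigma|A)(\sigma|B)}[k^\sigma_{AB}\varphi]$. Thus (L2) follows from (L3).
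\end{proof}

\begin{example}[All $p$ levels are needed]\label{ex:levels}
Let $\sigma_*$ be the ladder $v_1\prec\dots\prec v_p$ with $v_j^+=v_{j+1}$ and all letters $1$. Set $\Pi^{\sigma_*}[\varphi]=\int_O\varphi(x,\dots,x)\,dx$, and $\Pi^\sigma=0$ for the other nonempty forests in $\cF_p$. Since $w(\sigma_*)=p\rho+\gamma\le1$, (L1) holds. Properties (L2)--(L4) hold because the lower levels vanish and no other forest has the parent map of $\sigma_*$. This geometric lift agrees with the zero lift below level $p$, but its $\sigma_*$-coordinate is $\int_s^tk(\tau,x)\,dx$. So $p-1$ levels do not determine the signature. In particular, the level $\lfloor1/\alpha\rfloor$ used in \cite{AFT} is insufficient on $\sR^g$ whenever it is smaller than $p$.
\end{example}

\section{Uniqueness and Universal Approximation}
Fix $\tau\ge T$, and write $a=k(\tau,\cdot)$ and $E^\mu=E^\mu(O)$. We first show that the terminal signature determines the pairing of each $\Pi^\sigma$ with a large family of weights. We then find where these weights can be localized.

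\subsection{Integrating out time vertices}
Let $\sigma$ be a forest on $V$, possibly empty. Let $c_1\prec\dots\prec c_m$, with $m\ge0$, be a chain that is an upper set. For $0\le j\le m$, form $\sigma_j$ by inserting a vertex $u$ with letter $0$ between $c_j$ and $c_{j+1}$. The vertices above $u$ are $c_{j+1},\dots,c_m$. The vertices below $u$ are those $\preceq c_j$, and there are none if $j=0$.

There are four types of insertion. In the last three, $m\ge1$ and $v=c_1$. In type (d), $v$ must be free in $\sigma$.
\[
\begin{array}{c|l|l|l}
\text{type}&\text{new kernel edge}&\text{positions }\cJ&\text{factor }H\\\hline
\text{(a)}&\text{none}&\{0,\dots,m\}&1\\
\text{(b)}&\text{none}&\{0\}&\one_{r_u<r_v}\\
\text{(c)}&u^+=v&\{0\}&k(r_v,r_u)\one_{r_u<r_v}\\
\text{(d)}&v^+=u&\{1,\dots,m\}&k(r_u,r_v)\one_{r_v<r_u}
\end{array}
\]

\begin{lem}[Insertion of time]\label{lem:insert}
For every $\Pi\in\sR$, every type and every $\varphi\in C_c^\infty(O^{V\cup\{u\}})$,
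\begin{equation}\label{eq:insert}
\sum_{j\in\cJ}\Pi^{\sigma_j}[\varphi]=\Pi^\sigma\Big[\int_OH\varphi\,dr_u\Big].
\end{equation}
\end{lem}

\begin{proof}
We use induction on $|V|$. For $V=\emptyset$ the claim is $\Pi^{\bullet_0}=dr$. Let $V\ne\emptyset$. All the $\sigma_j$ have the same weight $w$, and $w>1$ by \eqref{eq:super}.

Substitute $r_u=r_v+x$ in types (b)--(d). Then $\partial_{r_v}$ acts on the integrand as $\partial_{r_v}+\partial_{r_u}$. By the last bound in \eqref{eq:kernel}, all the derivatives $\partial_S\int H\varphi\,dr_u$ are continuous. For $\varphi$ supported in a cube with side $I$ we get
\[
\Big\|\int H\varphi\,dr_u\Big\|_{I^V}\lesssim|I|^{w-w(\sigma)}\|\varphi\|_{I^{V\cup\{u\}}}.
\]
So both sides of \eqref{eq:insert} satisfy the bound of Lemma~\ref{lem:rem}. It suffices to prove \eqref{eq:insert} for $\varphi$ supported in $\Omega_{AB}$, where $V\cup\{u\}=A\sqcup B$ and $A,B\ne\emptyset$.

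If $A\cap V$ is not a lower set of $\sigma$, both sides vanish by (L2). Otherwise, let $q$ be the number of the $c_i$ that lie in $A$. Call $j$ \emph{admissible} if $A$ is a lower set of $\sigma_j$. This means $j\le q$ when $u\in A$, and $j\ge q$ when $u\in B$. Only admissible $j$ contribute. They correspond exactly to the positions of $u$ in the part of the chain lying in the block of $u$. Factorize both sides by (L2). There are three cases.
\begin{itemize}
\item The type is (a), or $u$ and $v$ lie in the same block. The claim is then the induction hypothesis of the same type in the block of $u$, tensored with the other block and multiplied by the kernels between blocks.
\item The type is (b) or (c) with $u\in A$, $v\in B$, or it is (d) with $v\in A$, $u\in B$. Every admissible $j$ lies in $\cJ$, and $k^{\sigma_j}_{AB}=H\,k^\sigma_{A\cap V,B\cap V}$ on $\Omega_{AB}$. The claim follows in the same way from type (a) in the block of $u$.
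\item In the remaining cases, no $j\in\cJ$ is admissible and $H=0$ on $\Omega_{AB}$. Both sides vanish.\qedhere
\end{itemize}
\end{proof}

Types (b), (c) and (d) correspond to the operators
\[
Pg(r)=\int_0^rg(x)\,dx,\qquad Kg(r)=\int_0^rk(r,x)g(x)\,dx,\qquad K^*g(r)=\int_r^Tk(x,r)g(x)\,dx .
\]

\begin{lem}\label{lem:ops}
For $0\le\mu<1$, the operators $P:E^\mu\to E^0$ and $K,K^*:E^\mu\to E^\mu$ are bounded.
\end{lem}

\begin{proof}
The claim for $P$ is immediate. If $\delta(x)<\delta(r)/2$, then $|x-r|\ge\delta(r)/2$. Treating this region and its complement separately gives
\[
\int_O|x-r|^{-\gamma}\delta(x)^{-\mu}dx\lesssim\delta(r)^{-\mu},
\]
which bounds $Kg$ and $K^*g$. To differentiate at $r_0$, write $g=g\vartheta+g(1-\vartheta)$ with $\vartheta(x)=\theta(2(x-r_0)/\delta(r_0))$. In the second part, differentiate the kernel and use $|x-r_0|\ge\delta(r_0)/4$. In the first, substitute $x=r+y$, so that the derivative falls on $g\vartheta$ or produces $(\partial_t+\partial_s)k$. Each term is at most a multiple of $|g|_\mu\delta(r_0)^{-1}$ times the displayed integral at $r_0$.
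\end{proof}

Let $\cA\subset E^0$ and $\cB\subset E^\gamma$ be the smallest linear spaces such that
\[
1\in\cA,\quad a\in\cB,\quad\cA\cA\subset\cA,\quad\cA\cB\subset\cB,\quad P\cB\subset\cA,\quad K\cA\subset\cA,\quad K^*\cB\subset\cB .
\]
The functions $Pb$ and $Kf$ extend continuously to $[0,T]$, so $\cA\subset C[0,T]$.

\begin{prop}\label{prop:linear}
Let $\sigma$ be a forest, with $g_v\in\cB$ at its free vertices and $g_v\in\cA$ at its bound vertices. There is $h\in\hopf_\nu$ such that $\Pi^\sigma_{O^V}[g]=\ip{\gvsig(\Pi)^\tau_{0T},h}$ for all $\Pi\in\sR$.
\end{prop}

\begin{proof}
The two spaces are spanned by monomials, defined recursively. A monomial of $\cA$ is a possibly empty product of factors $Pb$ and $Kf$, where $b$ and $f$ are monomials of $\cB$ and $\cA$. A monomial of $\cB$ is a monomial of $\cA$ multiplied by $a$ or by some $K^*b$. We may assume that each $g_v$ is a monomial. We use induction on the total number of operator symbols. If there are none, then $g=g^\tau$ and $h=\sigma$.

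Otherwise some $g_v$ equals $g'\,Pb$, or $g'\,Kf$, or $g'\,K^*b$, where in the last case $v$ is free and $g'\in\cA$. Use insertion of type (b), (c) or (d), respectively, along the chain $\{v':v'\succeq v\}$. Define $\tilde g$ by giving $v$ the weight $g'$, giving $u$ the argument of the operator, and keeping the other weights. In each $\sigma_j$, the free vertices again have weights in $\cB$ and the bound vertices have weights in $\cA$. There is one symbol fewer.

Apply \eqref{eq:insert} to the product of the functions $\zeta_\eps\tilde g_{v'}$, and let $\eps\to0$. By Lemma~\ref{lem:ops}, the weights on the right-hand side converge to $g$, in $E^{\gamma+\rho/2}$ at free vertices and in $E^{\rho/2}$ at bound vertices. These exponents are smaller than the corresponding $\beta_{v'}$. So \eqref{eq:weights} gives $\Pi^\sigma_{O^V}[g]=\sum_{j\in\cJ}\Pi^{\sigma_j}_{O^{V\cup\{u\}}}[\tilde g]$, and the induction hypothesis applies.
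\end{proof}

\subsection{Visible times and folds}
Two features of the kernel can hide information from the terminal signature.

\begin{defn}[Blind set]
A time $r_0\in O$ is \emph{visible} if there are $m\ge0$ and $r_0<r_1<\dots<r_m<T$ with
\[
k(\tau,r_m)\,k(r_m,r_{m-1})\cdots k(r_1,r_0)\ne0 .
\]
The \emph{blind set} $Z$ consists of the other times in $O$. It is closed in $O$.
\end{defn}

\begin{defn}[Fold]
A \emph{fold} of $k$ is a decreasing $C^1$ diffeomorphism $\Phi:I\to I'$ between nonempty open subintervals of $O$, with $I$ entirely to the left of $I'$, such that for $r,x\in I$,
\begin{align}
a(r)&=a(\Phi(r))\,\Phi'(r),\label{eq:F1}\\
k(\Phi(r),x)&=k(r,x)&&\text{if }x<r,\label{eq:F2}\\
k(\Phi(r),x)&=k(\Phi(r),\Phi(x))\,\Phi'(x)&&\text{if }x>r.\label{eq:F3}
\end{align}
\end{defn}

\begin{prop}[Localization]\label{prop:local}
Suppose that $k$ has no fold. Then every visible time lies in an open interval $I\subset O$ such that $C_c^1(I)$ is contained both in the $E^0$-closure of $\cA$ and in the $E^\gamma$-closure of $\cB$.
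\end{prop}

\begin{proof}
For $x,x'\in[0,T]$, write $x\sim x'$ if $f(x)=f(x')$ for all $f\in\cA$. By the Stone--Weierstrass theorem, the uniform closure $\bar\cA$ consists of the continuous functions that are constant on equivalence classes. It is stable under $K$, and under $f\mapsto P(fb)$ for $b\in\cB$. Let $U$ be the open set of points of $O$ at which some $b\in\cB$ is nonzero.

\emph{Step 1: if $x<x'$ and $x\sim x'$, then $(x,x')$ does not meet $U$.} Suppose that $b\in\cB$ is not identically zero on $(x,x')$, and put $\chi=Pb\in\cA$. By Sard's theorem, $\chi$ has a regular value in $\chi((x,x'))$ different from $\chi(0)$, $\chi(T)$ and $\chi(x)=\chi(x')$. Its preimage is finite. For a small open interval $Y$ around this value, $\chi^{-1}(Y)$ is a finite disjoint union of intervals $I_i$. Each is mapped diffeomorphically onto $Y$, with inverse $s_i$. Each lies inside or outside $(x,x')$, and at least one lies inside.

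The finitely many sets $\{y\in Y:s_i(y)\sim s_j(y)\}$ are closed in $Y$, so their boundaries are nowhere dense. Passing to a subinterval, we may assume that each is empty or all of $Y$. This defines an equivalence relation on the indices. Let $C$ be the class of an interval inside $(x,x')$. For $g\in C_c(Y)$, let $f_g=g\circ\chi$ on $\bigcup_{i\in C}I_i$ and $f_g=0$ elsewhere. This function is continuous and constant on classes, so it lies in $\bar\cA$.

Hence $\int_x^{x'}f_gb=0$. Since $\int_{I_i}f_gb=\pm\int g$ for $i\in C$, the class $C$ has at least two elements. Let $I$ and $I'$ be its two leftmost intervals, in this order. Put $\Phi=(\chi|_{I'})^{-1}\circ\chi|_I$, so that $r\sim\Phi(r)$ for $r\in I$. Then $\int_r^{\Phi(r)}f_gb=0$. Taking $g\ge0$ with $g(\chi(r))>0$ shows that $b$ has opposite signs on $I$ and $I'$. So $\Phi$ is decreasing.

Differentiating $Pa(r)=Pa(\Phi(r))$ gives \eqref{eq:F1}. The identity $Kf_g(r)=Kf_g(\Phi(r))$ reads
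\[
\int_I\Big(\one_{y<r}\,k(r,y)-k(\Phi(r),y)+\one_{y>r}\,k(\Phi(r),\Phi(y))\,\Phi'(y)\Big)f_g(y)\,dy=0 .
\]
The restriction of $f_g$ to $I$ is an arbitrary element of $C_c(I)$, so \eqref{eq:F2} and \eqref{eq:F3} follow. Thus $\Phi$ is a fold, a contradiction.

\emph{Step 2: every visible time lies in $U$.} By Step 1, each point of $U$ is alone in its class, so $C_c(U)\subset\bar\cA$. Let $x\in U$ and $0<y<x$ with $k(x,y)\ne0$. Choose $b\in\cB$ with $b(x)\ne0$. For a sufficiently narrow bump $f\in C_c(U)$ at $x$, we have $K^*(fb)(y)\ne0$. Since $k(\cdot,y)b$ is integrable on $(y,T)$, the same holds for some $f\in\cA$. Hence $y\in U$. As $\{a\ne0\}\subset U$, induction along the chain $r_m,\dots,r_0$ proves the claim.

\emph{Step 3: approximation near $x\in U$.} Choose $b\in\cB$ without zeros on an open interval $I_0\ni x$, and let $\chi=Pb$. Since $1\in\cA$ and $C_c(I_0)\subset\bar\cA$, there is $f\in\cA$ with $f(x)<1/4$ and $f>3/4$ outside $I_0$. Let $I\subset I_0$ be an open interval around $x$ on which $f<1/4$. Let $F_1$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[3/4,\infty)$.

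For $\phi\in C_c^1(I)$, extend $F_2=\phi\circ(\chi|_{I_0})^{-1}$ by zero to a $C^1$ function on $\RR$. Then $\phi=F_1(f)F_2(\chi)$ on $O$. Approximate $F_1$ and $F_2$ in $C^1$ by polynomials, on compact intervals containing the ranges of $f$ and $\chi$. Since $|F(f)|_0\le\|F\|_{C^1}(1+|f|_0)$, this approximates $\phi$ in $E^0$ by elements of $\cA$. Applying this to $\phi/b$ and multiplying by $b$ gives the statement for $\cB$.
\end{proof}

\subsection{Injectivity and universal approximation}
We can now recover the whole lift from its terminal signature.

\begin{thm}[Injectivity]\label{thm:inj}
Suppose that $k$ has no fold and $\Haus^\alpha(Z)=0$. Then $\Pi\mapsto\gvsig(\Pi)^\tau_{0T}$ is injective on $\sR$, and $\Pi\mapsto\geovsig(\Pi)^\tau_{0T}$ is injective on $\sR^g$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:sig}(ii), it suffices to prove the first statement. Let $\Pi$ and $\tilde\Pi$ have the same terminal signature. We show by induction on the number of vertices that $R=\Pi^\sigma-\tilde\Pi^\sigma$ vanishes for every nonempty $\sigma\in\cF_p$. By (L2) and the induction hypothesis, $R$ is supported in $D$. For a single vertex this is trivially true.

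By Proposition~\ref{prop:linear}, $R_{O^V}[g]=0$ whenever $g_v\in\cB$ at free vertices and $g_v\in\cA$ at bound vertices. Let $x$ be visible, and let $I\ni x$ be given by Proposition~\ref{prop:local}. By \eqref{eq:weights}, $R[\bigotimes_v\phi_v]=0$ for all $\phi_v\in C_c^\infty(I)$. So $R$ vanishes on $I^V$.

It follows that $R$ is supported in $D\cap Z^V$. Since $w(\sigma)\ge\alpha$, we have $\Haus^{w(\sigma)}(Z)=0$. Lemma~\ref{lem:rem} gives $R=0$.
\end{proof}

The following is our main result.

\begin{thm}[Universal approximation]\label{thm:uat}
Let $0\le\gamma<\alpha\le1$ and $\tau\ge T$, and let $k$ satisfy \eqref{eq:kernel} and have no fold. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Haus^\alpha(Z)=0$.
\item For every compact $\cC\subset\sR$, every continuous $f:\cC\to\RR$ and every $\eps>0$, there is $h\in\hopf_\nu$ with
\[
\sup_{\Pi\in\cC}\big|f(\Pi)-\ip{\gvsig(\Pi)^\tau_{0T},h}\big|<\eps .
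\]
\item For every compact $\cC\subset\sR^g$, every continuous $f:\cC\to\RR$ and every $\eps>0$, there is $h\in\cL_\nu$ with
\[
\sup_{\Pi\in\cC}\big|f(\Pi)-\ip{\geovsig(\Pi)^\tau_{0T},h}\big|<\eps .
\]
\end{enumerate}
Each of \textup{(ii)} and \textup{(iii)} implies \textup{(i)} even if $k$ has folds.
\end{thm}

\begin{proof}
Assume (i). By Proposition~\ref{prop:sig}, the linear functionals in (ii) form a unital algebra of continuous functions on $\cC$, and so do those in (iii). By Theorem~\ref{thm:inj}, both algebras separate points. The Stone--Weierstrass theorem gives (ii) and (iii).

Suppose now that $\Haus^\alpha(Z)>0$. Then $Z\cap[\eta,T-\eta]$ is a compact set of positive $\Haus^\alpha$-measure for some $\eta>0$. By Frostman's lemma \cite[Theorem 8.8]{Mattila}, it carries a nonzero positive measure $\mathfrak m$ with $\mathfrak m(I)\lesssim|I|^\alpha$ for all intervals $I$. Let $\bX_t=(\mathfrak m[0,t],0,\dots,0)$. By Proposition~\ref{prop:BV}, its canonical lift is geometric and has signature \eqref{eq:smooth}.

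If the integrand of \eqref{eq:smooth} is nonzero at $r$, then every $r_v$ is visible, as one sees by following $v,v^+,v^{++},\dots$ to a free vertex. So every coordinate containing a nonzero letter vanishes. The canonical lifts of $\bX$ and of the zero path are therefore distinct points of $\sR^g$ with the same terminal signature. Both (ii) and (iii) fail on this two-point set.
\end{proof}

Theorem~\ref{thm:LV} turns this into a statement about paths, with no assumption on the existence or continuity of lifts.

\begin{cor}
Suppose that $k$ has no fold, $\Haus^\alpha(Z)=0$ and $\alpha$ is nonresonant. For every compact $\cC\subset C_0^\alpha$, the functions $\bX\mapsto\ip{\geovsig(\Pi(\bX))^\tau_{0T},h}$, $h\in\cL_\nu$, are dense in $C(\cC)$.
\end{cor}

\begin{proof}
The map $\bX\mapsto\Pi(\bX)$ is continuous and injective, so it is a homeomorphism of $\cC$ onto a compact subset of $\sR^g$. Apply Theorem~\ref{thm:uat}.
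\end{proof}

\section{Special Cases}\label{sec:special}
In this section we check the conditions of Theorem~\ref{thm:uat} for concrete kernels. We call $k$ \emph{universal} if statements (ii) and (iii) of that theorem hold.

\subsection{Kernels without folds}
\begin{prop}\label{prop:nofold}
The kernel has no fold in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $k(\tau,\cdot)>0$ on $O$.
\item $k$ is unbounded on $\{(t,s)\in I^2:s<t\}$ for every nonempty open interval $I\subset O$.
\item $k$ extends continuously to $\{0<s\le t<T\}$ and has no zero on the diagonal.
\item $k(t,s)=\kappa(t-s)$, and $\kappa$ does not vanish identically on any interval $(0,\eta)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Phi:I\to I'$ be a fold. Since $\Phi'<0$, identity \eqref{eq:F1} contradicts (i). By \eqref{eq:F2}, $k(r,x)$ is bounded for $x<r$ in a compact subinterval of $I$, which contradicts (ii). In case (iii), letting $x\to r$ in \eqref{eq:F2} and \eqref{eq:F3} gives $k(r,r)=k(\Phi(r),\Phi(r))\Phi'(r)$. So $k$ changes sign on the diagonal, which is impossible.

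In case (iv), \eqref{eq:F2} reads $\kappa(\Phi(r)-x)=\kappa(r-x)$. Applying $\partial_r+\Phi'(r)\partial_x$ gives $(1-\Phi'(r))\kappa'(r-x)=0$. So $\kappa$ is constant on $(0,|I|)$. The constant is nonzero by assumption, and we are in case (iii).
\end{proof}

In case (i) the blind set is empty. So every kernel satisfying \eqref{eq:kernel} and the positivity hypothesis of \cite{AFT} is universal on the whole space of lifts.

\subsection{Convolution kernels}
For convolution kernels the answer is complete.

\begin{thm}
Let $k(t,s)=\kappa(t-s)$ satisfy \eqref{eq:kernel}, let $\gamma<\alpha\le1$, and let $\tau=T$. Then $k$ is universal if and only if $\kappa$ does not vanish identically on any interval $(0,\eta)$.
\end{thm}

\begin{proof}
If $\kappa=0$ on $(0,\eta)$ with $\eta<T$, then $Z\supset(T-\eta,T)$. So $k$ is not universal, by the last statement of Theorem~\ref{thm:uat}.

Otherwise $k$ has no fold, and the open set $S=\{\kappa\ne0\}$ accumulates at $0$. Given $r\in O$, choose an open interval $J\subset S\cap(0,T-r)$ and $x\in S$ with $x<|J|$. Then $T-r\in J+mx$ for some integer $m\ge0$. So $T-r$ is a finite sum of elements of $S$, which means that $r$ is visible. Hence $Z=\emptyset$, and Theorem~\ref{thm:uat} applies.
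\end{proof}

\begin{example}
The fractional kernel $\kappa(x)=x^{H-1/2}$, $H>0$, is universal for every $\alpha>\max(0,\frac12-H)$. This includes Brownian regularity for every $H$. The oscillating kernels $x^{-\gamma}\cos(cx)$ and $x^{-\gamma}\cos(\log x)$ are universal for every $\alpha>\gamma$. So is $x^{-\gamma}\theta(x/\eta)$, although its memory $\eta$ may be much shorter than $T$.
\end{example}

\subsection{The role of the two conditions}
\begin{example}[Dependence on the regularity]
Let $T=1$ and $k(t,s)=c(s)(t-s)^{-\gamma}$ with $\gamma>0$. Here $c$ is smooth on $\RR$ and vanishes exactly on the middle-thirds Cantor set. There is no fold, by Proposition~\ref{prop:nofold}(ii), and $Z$ is the Cantor set without $0$ and $1$. The Cantor set has positive Hausdorff measure in its dimension. So for $\alpha>\gamma$, this kernel is universal if and only if $\alpha>\log2/\log3$.
\end{example}

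\begin{example}[A fold]
Let $k(t,s)=T/2-s$. Then $Z=\{T/2\}$, and $\Phi(r)=T-r$ is a fold on $(0,T/2)$. For $\bX_t=(t,\dots,t)$, every terminal ladder coordinate with $n\ge1$ vertices equals $(\int_0^Ta)^n/n!=0$. These coordinates also vanish for the zero path. So $k$ is not universal, and the condition on folds cannot be deleted from Theorem~\ref{thm:uat}.
\end{example}

\begin{rem}
We do not decide which kernels with folds are universal. Nor do we claim that $\sR$ coincides with the spaces of \cite{HT,BK}. Those are defined through sewing, and involve only forests whose kernel tree and differential tree agree.
\end{rem}

\end{document}
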